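\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tp}{top}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}

\begin{document}
\title{Sybil-Proof Monetary Policy and the Time to Decentralize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain can dilute its largest stakeholders by paying smaller ones more than their proportional share, but a large holder can pose as many small ones. We determine how quickly a monetary policy can decentralize real ownership without making this profitable. We build on the stake and token-value model of Ferraioli, Penna, Schneider and Ventre. Our players are risk neutral, register their identities once, do not collude, and maximize the value of their holdings at a final round. The policy pays at most one token per round. The token value is a monotone function of decentralization alone and lies between two positive constants.

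First, suppose that the market sees only identities. Fix $K\ge2$, and let $S$ tokens be held by at least $4(K-1)$ players with at least one token each. We prove that the fastest anonymous sybil-proof policy raises the Nakamoto index to at least $K$ in $\Theta(S^K)$ rounds in the worst case. If it may fail with probability $\eta\le1/2$, the optimum is $\Theta(S\ln(1+\eta S^{K-1})/\eta)$, which is $\Theta(S\log S)$ for fixed $\eta>0$. Our policies always select the most capable player and make honest full participation a dominant strategy. They leave part of the budget unspent, and for large $S$ this is unavoidable.

Second, suppose that the market sees real ownership, and that the token has one value when the index is at least $K$ and a value $\gamma$ times smaller otherwise. Then a sybil-proof policy can succeed surely in $O(S)$ rounds if and only if $\gamma\ge1/(1-2^{-1/(K-1)})$. We also obtain the exponent and the threshold for every $\tau$-decentralization index with $\tau\le1/2$.
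\end{abstract}

\section{Introduction}

Rewards in a proof-of-stake system become stake, so a monetary policy shapes who will control the system later. If a few players hold too much today, the natural remedy is to direct new tokens to everyone else. The obstacle is that a permissionless protocol pays identities, and identities are free. A premium for small holders is also a premium for any large holder who divides her stake.

Ferraioli, Penna, Schneider and Ventre~\cite{FPSV} study monetary policies in a model where players differ in capability, stakes evolve, and the token value responds to decentralization. They show that fixed mixtures of type and stake do not correct an initial imbalance. Their lookahead-simulating policy maintains a threshold that the initial profile already meets, and they give sufficient conditions for it to be sybil-proof. Equal sharing does move stakes towards equality, but it rewards a split twice. The sybils collect several shares, and they raise the measured decentralization, which raises the value of the attacker's existing tokens. Fully rational players are left outside the scope of their analysis.

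This leaves a basic question. Can a policy \emph{restore} decentralization while keeping best-type selection, full participation and sybil-proofness, against players who anticipate its effects? If so, how long must it take? We answer both parts, with bounds that match up to constant factors.

\smallskip\noindent\emph{Our contributions.}
We consider anonymous policies that pay at most one token per round. Players are risk neutral, act alone, commit to their identities at the start, and care about the value of their holdings at the horizon. The token value depends only on decentralization and lies between positive constants. Here we state the results for a fixed target $K$ for the Nakamoto index. Initially, $S$ tokens are held by at least $4(K-1)$ players with at least one token each. With verified identities the task would take $\Theta(S)$ rounds.
\begin{description}[topsep=3pt,itemsep=2pt,leftmargin=0pt]
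\item[Corrective policies.] When the market sees only identities, a deterministic policy reaches the target in $O(S^K)$ rounds. For any fixed $\eta>0$, a randomized policy reaches it with probability $1-\eta$ in $O(S\log S)$ rounds (Theorem~\ref{thm:upper}). Both select the best type in every round. Under both, registering all of one's stake as a single identity is dominant, even after counting the effect of a split or of staying out on the token value.

\item[Matching lower bounds.] No sybil-proof policy is faster by more than a constant factor, however it uses types, history or randomness (Theorem~\ref{thm:lower}). This gives the optimal time for every failure probability $\eta\in[0,1/2]$ (Theorem~\ref{thm:main}). For large $S$, a policy that always spends its whole budget cannot do the job at any horizon (Corollary~\ref{cor:burn}). The constant in front of $S\log S$ is necessarily exponential in $K$ (Proposition~\ref{prop:expK}).

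\item[Informed markets.] Suppose that the market sees through sybils and that the token has two possible values, according to whether the target is met. We find the exact loss of value at which sure success in linear time becomes possible (Theorem~\ref{thm:informed}). The token must lose at least a fraction $2^{-1/(K-1)}$ of its value: $50\%$ for $K=2$, about $71\%$ for $K=3$, and about $93\%$ for $K=10$.
\end{description}
In this model, then, sybil-proof decentralization requires no sacrifice of performance. Its cost is time and unspent budget.

\section{Related Work}

\emph{Dynamics of stake shares.} Under proportional rewards, stake shares are martingales~\cite{RS}, and their variance depends on the reward schedule~\cite{Fanti}. Ferraioli et al.~\cite{FPSV} extend the martingale property to virtual stake and add the endogenous token value. We take from them the budget, the index, the value function and the form of a sybil split. We also follow their equal-sharing policy in separating selection from reward. We replace their myopic round-by-round decisions by one forward-looking decision; Observation~\ref{obs:myopic} explains why.

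\smallskip\noindent\emph{Impossibility results.} Kwon et al.~\cite{Kwon} give four conditions for reaching decentralization and show that they are incompatible when sybils are free. Chen, Papadimitriou and Roughgarden~\cite{CPR} show that a symmetric, sybil-proof and strongly collusion-proof rule is proportional up to a common factor, even if it may withhold budget. Both results require that pooling be unprofitable, which we do not. Bennett et al.~\cite{Bennett} show that splitting defeats voting rules that weigh each wallet by its own balance. In our rules, an identity's reward depends on the whole profile. Our lower bounds need neither resistance to pooling nor a wallet-by-wallet rule.

\smallskip\noindent\emph{Sybil-proof reward design.} The closest positive result is due to Mazorra and Della Penna~\cite{MDP}. They deter sybils by shrinking the total reward as identities are added, and show that paying each of $n$ identical claimants a fraction $2^{1-n}$ of the budget is optimal. Repeating this rule equalizes shares, but in time exponential in the number of players. Our rules combine their idea of shrinking the pie with a cap on stake, a device familiar from stake pools~\cite{BKKS}. The choice of the shrinking factor and the mixture over caps, which together give the optimal exponent, are new. Sybil-proofness has also been studied for auctions~\cite{Pan} and for contests over block-production rights~\cite{LWC}.

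\smallskip\noindent\emph{Measurement and implementation.} Yaish et al.~\cite{Yaish} study how sybils distort measures of inequality. In our setting that distortion enters payoffs through the token value. Our randomized policy places incentive payments on an unlikely event, in the spirit of virtual implementation~\cite{AM}. Our policy for informed markets makes large holders pivotal, as provision-point mechanisms do for contributors to a public good~\cite{BL}.

\section{Model and Preliminaries}\label{sec:model}

There are $n$ players. Player $i$ has a capability type $\theta_i>0$ and a stake $\sigma_i>0$. The total stake $S=\sum_i\sigma_i$ is an integer known to the policy, while $n$ and the individual holdings are not known. For a non-negative vector $x$, we write $|x|$ for the sum of its entries.

Before the first round, each player \emph{registers} finitely many identities, possibly none. Each identity has a positive stake and a positive type. As in~\cite{FPSV}, the stakes of her identities sum to at most $\sigma_i$, and their types sum to at most $\theta_i$. Registration is binding: the identities participate in rounds $1,\dots,T$, and stake is not moved between them. A player is \emph{honest} if she registers the single identity $(\sigma_i,\theta_i)$. We write $x$ for the vector of registered stakes, and $X$ for the stakes of the same identities after round $T$.

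\begin{definition}[Monetary policy]
A policy with horizon $T$ observes the registered stakes and types. In each round it selects a winner and pays the identities non-negative rewards that sum to at most $1$. It may be randomized and may depend on the entire history. It is anonymous: relabeling the identities relabels the distribution of outcomes in the same way.
\end{definition}

\begin{definition}[$\tau$-decentralization index~\cite{FPSV}]
The index $d(x)$ is the least number of entries of $x$ whose sum exceeds $\tau|x|$. The Nakamoto index is the case $\tau=1/2$.
\end{definition}

Throughout, we fix $\tau\in(0,1/2]$ and a target $K\ge2$, and set
\[
k=K-1,\qquad c=\frac{1-\tau}{\tau}\ge1,\qquad p=ck,\qquad L=\frac k\tau=k+p .
\]
For the Nakamoto index, $p=K-1$ and $L=2(K-1)$. Let $\tp(x)$ be the largest sum of at most $k$ entries of $x$, and define the \emph{deficit}
\[
\Delta(x)=\frac{\tp(x)}\tau-|x|=c\,\tp(x)-\bigl(|x|-\tp(x)\bigr).
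\]
Then $d(x)\ge K$ if and only if $\Delta(x)\le0$. Since $\Delta$ is a maximum of linear functions, it is positively homogeneous and subadditive.

\begin{assumption}\label{ass:value}
The token value at the horizon is $v(d(X))$, where $v$ is non-decreasing, $\vmin:=v(1)>0$ and $\vmax:=\sup v<\infty$. We write $\gamma=\vmax/\vmin$.
\end{assumption}

If nobody registers, the value is $v(1)$. Under Assumption~\ref{ass:value} the market sees identities and not their owners; Section~\ref{sec:informed} treats the opposite case. As in~\cite{FPSV}, the value does not depend on how much of the budget is paid out. This fits a protocol that mints the full budget and sends the remainder to a treasury that does not stake. Remark~\ref{rem:dilution} shows that this feature is needed.

\smallskip\noindent\emph{Utility and behavioral model.}
A player who registers the set $I$ of identities and keeps $u$ tokens unregistered has utility
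\[
\E\Bigl[\Bigl(u+\sum_{j\in I}X_j\Bigr)\,v(d(X))\Bigr].
\]
The target cannot be met with fewer than $L$ players. We call a profile \emph{admissible} if it has at least $2L$ players, each with stake at least $1$.

\begin{definition}
A policy is \emph{sybil-proof} if honest play is a Nash equilibrium on every admissible profile. It is \emph{$\eta$-corrective} if, on every admissible profile, honest play gives $d(X)\ge K$ with probability at least $1-\eta$. We let $T^*(S,\eta)$ be the least horizon of a policy with both properties.
\end{definition}

Sybil-proofness here includes full participation, since a player may deviate by leaving stake unregistered. Under honest play, $d(X)$ is the index of real ownership.

Without sybil-proofness the optimal horizon is $\Theta(S)$. Equal sharing gives $\tp(X)\le S+\tau T/2$, which meets the target once $T\ge2cS$. Conversely, diluting a player who holds almost everything takes $\Omega(S)$ tokens.

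The next observation concerns the myopic players of~\cite{FPSV}, who value their stake plus the current reward at the current token value.

\begin{observation}\label{obs:myopic}
If $v$ is not constant and $S$ is large enough, then no policy deters myopic players from splitting on all admissible profiles.
\end{observation}

Indeed, take $y=\lceil2L\rceil$ players with one token each and one player with $S-y$ tokens. In the first round, honesty gives the latter at most $(S-y+1)v(1)$. Splitting into single tokens gives her at least $(S-y)v(\lfloor\tau S\rfloor+1)$, which is larger when $S$ is large. A reward of one token cannot offset a change in the value of the whole stock, so incentives have to accumulate over a horizon.

\section{On the Time to Decentralize}

Define $\Psi_\eta(R)=\ln(1+\eta R)/\eta$ for $\eta>0$, and $\Psi_0(R)=R$. Our main result is the following.

\begin{theorem}\label{thm:main}
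Fix $K\ge2$, $\tau\in(0,1/2]$ and a value function satisfying Assumption~\ref{ass:value}. As $S\to\infty$, uniformly over $\eta\in[0,1/2]$,
\[
T^*(S,\eta)=\Theta\bigl(S\,\Psi_\eta(S^{p})\bigr),\qquad p=(K-1)\frac{1-\tau}{\tau}.
\]
In particular, for the Nakamoto index, $T^*(S,0)=\Theta(S^K)$, and $T^*(S,\eta)=\Theta(S\log S)$ for every fixed $\eta\in(0,1/2]$.
\end{theorem}

We construct the policies first and then turn to the lower bound. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Capped Reward Rules}

A \emph{reward rule} $r$ maps each stake vector $x$ to a non-negative vector $r(x)$ of the same length, treating identities symmetrically. It is \emph{split-proof} if, for every $x$, every set $I$ of identities and every positive $s\ge\sum_{j\in I}x_j$, replacing $I$ by one identity of stake $s$ gives that identity a reward of at least $\sum_{j\in I}r_j(x)$. Non-negative combinations and integrals of split-proof rules are split-proof.

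For $u\ge0$, let
\[
w(u)=\min\{u,1\},\qquad \ell(u)=\min\{w(u),1-w(u)\},\qquad H(u)=\int_0^u\frac{\ell(z)}z\,dz .
\]
Explicitly, $H(u)=u$ on $[0,\frac12]$, $H(u)=1-u+\ln(2u)$ on $[\frac12,1]$, and $H(u)=\ln2$ for $u\ge1$. The function $H$ is continuously differentiable, concave and non-decreasing, and $H\le w$. For $\lambda>0$, define the \emph{capped rule}
\begin{equation}\label{eq:rule}
r^\lambda_j(x)=w(\lambda x_j)\,F_x(\lambda),\qquad\text{where}\quad F_x(\lambda)=\exp\Bigl(-\sum_lH(\lambda x_l)\Bigr).
\end{equation}
Rewards are proportional to stake up to the cap $1/\lambda$. Every identity also reduces the common factor $F_x(\lambda)$, and an identity at the cap halves it.

\begin{lemma}\label{lem:split}
For every $\lambda>0$, the rule $r^\lambda$ is split-proof, and $|r^\lambda(x)|\le\min\{1/2,\lambda|x|\}$.
\end{lemma}

A high cap does too little for small holders, while a low cap can make $F_x$ exponentially small. Choosing the cap from the registered stakes would give players a way to influence it. We therefore average over caps with fixed weights. The next lemma determines the weights.

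\begin{lemma}\label{lem:deficit}
For every $x$ and $\lambda>0$, we have $\lambda^{p-1}\Delta(r^\lambda(x))\le\frac{d}{d\lambda}\bigl(\lambda^pF_x(\lambda)\bigr)$.
\end{lemma}

The two lemmas pull in opposite directions. The second needs $\ell\le\min\{w,1-w\}$. The first needs $H(1)\ge\ln2$, since otherwise a large holder would gain by registering two capped identities. Our $\ell$ meets both requirements with equality.

For $a\in(0,1]$, define the split-proof rules
\[
f^a=a^{-p}\Bigl(r^1+\int_a^1\lambda^{p-1}r^\lambda\,d\lambda\Bigr),\qquad g^a=\int_0^ar^\lambda\,\frac{d\lambda}\lambda .
\]

\begin{lemma}\label{lem:mix}
Let $1/S\le a\le1$ and $|x|\le S$. Then $|f^a(x)|\le a^{-p}$ and $|g^a(x)|\le1+\ln(aS)$. If moreover $\sum_j\min\{x_j,1\}\ge L+1$, then $\Delta(f^a(x))\le-F_x(a)$.
\end{lemma}

The last condition holds on every admissible profile, because $2L\ge L+1$.

\subsection{Corrective Policies}

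Each of our two policies computes a \emph{plan} $Y\ge x$ from the registered stakes.
\begin{description}[leftmargin=5pt,topsep=2pt,itemsep=2pt]
\item[(Policy $\mu^{\mathrm{cap}}$.)] Let $a=p/S$ and $C=cSe^p$. The plan is $Y=x+Cf^a(x)$.

\item[(Policy $\mu^{\mathrm{lot}}_\eta$, for $S^{-p}\le\eta<1$.)] Let $a=\eta^{1/p}$ and $C=cSe^{L+1}$. If $\sum_jw(ax_j)\le L+1$, set $z=0$. Otherwise let $\lambda^*<a$ solve $\sum_jw(\lambda^*x_j)=L+1$, and set $z_j=e^{-(L+1)}w(\lambda^*x_j)$. The plan is
\[
Y=x+C\bigl(f^a(x)+z\bigr)+\frac{C\xi}{\eta}\bigl(g^a(x)-z\bigr),
\]
where $\xi=1$ with probability $\eta$, and $\xi=0$ otherwise.
\end{description}
Both policies then set
\begin{equation}\label{eq:scale}
X=\frac{\vmax}{v(d(Y))}\,Y
\end{equation}
and pay $X-x$ in $T$ equal installments. In every round they select an identity of largest type, breaking ties at random.

The scaling~\eqref{eq:scale} leaves the index unchanged. The final stake of identity $j$ is therefore worth $\vmax Y_j$, whatever the token value turns out to be. This removes the gain from manufacturing decentralization.

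\begin{theorem}\label{thm:upper}
Let $S\ge2L$, and let Assumption~\ref{ass:value} hold.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item Policy $\mu^{\mathrm{cap}}$ is $0$-corrective with horizon $T=\bigl\lceil\gamma S\bigl(1+c\,(eS/p)^p\bigr)\bigr\rceil$.
\item For $S^{-p}\le\eta<1$, policy $\mu^{\mathrm{lot}}_\eta$ is $\eta$-corrective with horizon
\[
T=\Bigl\lceil\gamma S\Bigl(1+ce^{L+1}\,\frac{2+\ln(\eta^{1/p}S)}\eta\Bigr)\Bigr\rceil .
\]
\end{enumerate}
Under either policy, honesty is a best response to any registrations of the other players. Under honest play, every winner has the largest type.
\end{theorem}

\begin{proof}[Proof idea]
In both cases $\E[Y]-x$ is a split-proof rule, which gives the incentive property. For $\mu^{\mathrm{cap}}$, the negative deficit of $f^a$ cancels the initial deficit. Policy $\mu^{\mathrm{lot}}_\eta$ handles the high caps with the much cheaper rule $g^a$. This rule may overpay large holders, but when needed it dominates a well-spread vector $z$. The policy pays $z$ surely and the rest of $g^a$ through the lottery.
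\end{proof}

\begin{remark}
If $v$ is constant, then $X=Y$, and a player's expected rewards after $t$ rounds are a fraction $t/T$ of her expected total rewards. Honesty then maximizes her expected holdings after every round. It is thus dominant for myopic and for discounting players as well. This remains true if an identity may skip a round by forfeiting that installment.
\end{remark}

\begin{remark}
The proof uses admissibility only through $\sum_i\min\{\sigma_i,1\}\ge L+1$, and does not need $S$ to be an integer. So the designer may choose the unit of stake. Suppose it is known that a fraction $\varepsilon$ of the stake belongs to players who each hold at most a fraction $\varepsilon/(L+1)$ of the total. Then one can take $S=(L+1)/\varepsilon$, and $\mu^{\mathrm{cap}}$ multiplies the total stake by $O(\varepsilon^{-p})$, however small the individual holdings are.
\end{remark}

\subsection{Limits of Sybil-Proof Policies}

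Say that a policy has \emph{floor} $Q>0$ if honest play gives $|X|\ge Q$ with probability one on every admissible profile. Every policy has floor $S$. A policy that spends its whole budget has floor $S+T$.

\begin{theorem}\label{thm:lower}
Let $S\ge33p$ and $\eta\in[0,1)$, and let Assumption~\ref{ass:value} hold. Every sybil-proof $\eta$-corrective policy with horizon $T$ and floor $Q$ satisfies
\[
S+T\ \ge\ \frac{\tau(1-\eta)}{4^k\gamma}\;Q\;\Psi_\eta\Bigl(\Bigl(\frac S{33p}\Bigr)^{p}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof idea]
Take $k$ large holders and $y$ players with one token each, and let $\eta=0$. To meet the target, the small players must together end with $c$ times as much as the large ones. Each large holder could split off one token and collect a small player's payoff, so she must be compensated for not doing so. After averaging over profiles, the large holders' total grows by a factor of at least $1+p/y$ when $y$ decreases by one. The product of these factors has order $S^p$.
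\end{proof}

For $\eta=0$, Theorem~\ref{thm:lower} gives $S+T^*\ge(\tau/\gamma)\,S\,(S/132p)^p$. Together with Theorem~\ref{thm:upper}(a), this determines the base of the power up to an absolute constant, even when $K$ grows with $S$. Taking $Q=S+T$ instead makes the horizon cancel, which gives the following.

\begin{corollary}\label{cor:burn}
Fix $K$, $\tau$, $\gamma$ and $\eta<1$. For all sufficiently large $S$ and every horizon, no sybil-proof $\eta$-corrective policy always spends its whole budget.
\end{corollary}

\begin{remark}\label{rem:dilution}
Suppose that the token value were $v(d(X))/|X|$, so that paying fewer tokens made each one proportionally more valuable. Rescaling $X$ to have total $S+T$ would then give a policy that spends its whole budget. Under Assumption~\ref{ass:value}, it would have the same incentives for deviations that register all stake. The proof of Theorem~\ref{thm:lower} uses only such deviations. Hence, for large $S$, no sybil-proof $\eta$-corrective policy would exist. The unspent budget has to be a real loss to the stakers.
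\end{remark}

Randomization removes $K$ from the exponent of $S$, but the constant stays exponential in $K$, as it is in Theorem~\ref{thm:upper}(b).

\begin{proposition}\label{prop:expK}
Under Assumption~\ref{ass:value}, for every fixed $\eta\in(0,1)$,
\[
\liminf_{S\to\infty}\frac{T^*(S,\eta)}{S\ln S}\ \ge\ \frac{(1-\eta)\,2^{K-3}}\gamma .
\]
\end{proposition}

\section{Informed Markets}\label{sec:informed}

So far the token value has affected only the constants, because the market cannot tell a sybil from a player. We now consider an \emph{informed market}. Here the value is $v(d(\bar X))$, where $\bar X$ is obtained from $X$ by adding up the identities of each player. The policy still sees only identities. The other definitions are unchanged.

Merging entries cannot raise the index. An informed market therefore weakly lowers the payoff of every deviation from honest play, and the policies of Theorem~\ref{thm:upper} remain sybil-proof. The question is whether the threat of a fall in value lets a policy match the linear time available with verified identities. We answer it for a market with two values:
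\begin{equation}\label{eq:cliff}
v(d)=\gamma\ \text{ if } d\ge K,\qquad v(d)=1\ \text{ if } d<K .
\end{equation}

\begin{theorem}\label{thm:informed}
Consider an informed market with value function~\eqref{eq:cliff}, and let
\[
\gamma^*=\frac1{1-(1-\tau)^{1/k}} .
\]
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item If $\gamma\ge\gamma^*$, then for every integer $T\ge2\gamma^*S$ there is a sybil-proof $0$-corrective policy with horizon $T$. Under honest play it selects the largest type and spends its whole budget.
\item If $1\le\gamma<\gamma^*$, then there is $\varepsilon>0$ such that, for all sufficiently large $S$, every sybil-proof $0$-corrective policy with horizon $T$ and floor $Q$ satisfies
\[
S+T\ge Q\exp\bigl(\varepsilon(\ln S)^{1/k}\bigr).
\]
In particular, its horizon is superlinear in $S$, and it cannot always spend its whole budget.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
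By splitting, the $i$th largest player can hope to capture everything not given to the $i-1$ players above her. If this triggers the fall in value, she is deterred by an honest share equal to a fraction $1/\gamma$ of that remainder. Paying the top $k$ players in this way leaves a share $(1-1/\gamma)^k$ for the others. The target requires this share to be at least $1-\tau$, which is the condition $\gamma\ge\gamma^*$.
\end{proof}

The policy in part~(a) is less robust than those of Theorem~\ref{thm:upper}. It holds the system exactly at the boundary of the target, so that the large holders are pivotal, and it pays nothing unless all stake is registered. We show only that honesty is an equilibrium under it, and do not claim that it is dominant.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Success probability & Optimal horizon & Result\\
\midrule
Verified identities & $1$ & $\Theta(S)$ & Section~\ref{sec:model}\\
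Market sees identities & $1$ & $\Theta(S^K)$ & Thm~\ref{thm:main}\\
Market sees identities & $1-\eta$, fixed $\eta\in(0,\frac12]$ & $\Theta(S\log S)$ & Thm~\ref{thm:main}\\
\quad with the whole budget spent & any fixed positive & none for large $S$ & Cor.~\ref{cor:burn}\\
Informed market~\eqref{eq:cliff}, $\gamma\ge\gamma^*$ & $1$ & $\Theta(S)$ & Thm~\ref{thm:informed}(a)\\
Informed market~\eqref{eq:cliff}, $\gamma<\gamma^*$ & $1$ & $\omega(S)$ & Thm~\ref{thm:informed}(b)\\
\bottomrule
\end{tabular}
\caption{Rounds needed to reach Nakamoto index $K$ from every admissible profile, for fixed $K$ and $v$. All rows but the first require sybil-proofness.}
\label{tab:summary}
\end{table}

\section{Conclusions}

Table~\ref{tab:summary} summarizes the results. In our model, free identities do not prevent a protocol from dispersing real ownership while always using its most capable participant. The protocol must compensate large holders for revealing themselves, and then pay small holders enough to outweigh that compensation. Each payment raises the other, which produces the power $S^K$. Moving the compensation into an unlikely event breaks this feedback and leaves a logarithmic overhead. A market that sees real ownership can also break it, but only if its reaction is severe.

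Several restrictions matter. Our policies do not resist coalitions, and the characterization in~\cite{CPR} indicates that this cannot be repaired in general. The lottery relies on risk neutrality, although $\mu^{\mathrm{cap}}$ does not. Identities are fixed at registration, and there is no entry or trading. Beyond relaxing these assumptions, two quantitative questions remain open: the optimal exponent for $\tau>1/2$, and the exact rate in an informed market with $\gamma<\gamma^*$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
Let $m(u)=w(u)e^{-H(u)}$. On $(0,1)$ we have $(\ln m)'(u)=(1-\ell(u))/u>0$, and $m(u)=1/2$ for $u\ge1$. So $m$ is non-decreasing, and $m(u)\le\min\{1/2,u\}$.

The identities outside $I$ contribute the same factor to~\eqref{eq:rule} before and after $I$ is merged. Put $w_j=w(\lambda x_j)$ for $j\in I$, and $W=\sum_{j\in I}w_j$. Then $W\le\lambda s$ and $H(\lambda x_j)=H(w_j)$. Since $m$ is non-decreasing, it suffices to prove
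\begin{equation}\label{eq:merge}
W\exp\Bigl(-\sum_{j\in I}H(w_j)\Bigr)\le m(W).
\end{equation}
If $W\le1$, this holds because a concave function with $H(0)=0$ is subadditive.

Suppose that $W>1$, and write $W=q+t$ with an integer $q\ge1$ and $t\in[0,1)$. The concave function $\sum_jH(z_j)$ attains its minimum over the polytope $\{z\in[0,1]^I:\sum_jz_j=W\}$ at a vertex. A vertex has at most one fractional coordinate. Hence $\sum_jH(w_j)\ge q\ln2+H(t)$.

Next, $H(t)\ge\ln(1+t)$ on $[0,1]$. Indeed, the difference vanishes at both endpoints. Its derivative, $\min\{1,(1-t)/t\}-1/(1+t)$, is positive for $0<t<(\sqrt5-1)/2$ and negative afterwards. The left side of~\eqref{eq:merge} is therefore at most
\[
\frac{q+t}{2^q(1+t)}\le\frac12=m(W),
\]
where we used $q\le2^{q-1}$ and $t\le2^{q-1}t$.

Finally, merging all identities gives $|r^\lambda(x)|\le m(\lambda|x|)\le\min\{1/2,\lambda|x|\}$.
\end{proof}

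\subsection{Proof of Lemma~\ref{lem:deficit}}
\begin{proof}
Write $w_j=w(\lambda x_j)$, $\ell_j=\ell(\lambda x_j)$ and $F=F_x(\lambda)$. Since $uH'(u)=\ell(u)$, we have $\lambda F'=-F\sum_j\ell_j$. Let $J$, with $|J|\le k$, be a set of indices attaining $\tp(r^\lambda(x))$. For $j\in J$ we use $cw_j\le c(1-\ell_j)\le c-\ell_j$, which holds because $c\ge1$. For $j\notin J$ we use $w_j\ge\ell_j$. This gives
\[
\Delta(r^\lambda(x))=F\Bigl(c\sum_{j\in J}w_j-\sum_{j\notin J}w_j\Bigr)\le F\Bigl(ck-\sum_j\ell_j\Bigr)=pF+\lambda F' .
\]
Multiplying by $\lambda^{p-1}$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
By Lemma~\ref{lem:split} and $p\ge1$,
\[
|f^a(x)|\le a^{-p}\Bigl(\frac12+\frac1{2p}\Bigr)\le a^{-p},\qquad
|g^a(x)|\le\int_0^{1/S}S\,d\lambda+\int_{1/S}^a\frac{d\lambda}{2\lambda}\le1+\ln(aS).
\]
Now suppose that $\sum_jw(x_j)\ge L+1$. Since $w\le1$, we have $\Delta(r^1(x))\le F_x(1)\bigl(k/\tau-(L+1)\bigr)=-F_x(1)$. As $\Delta$ is a maximum of linear functions, the deficit of an integral is at most the integral of the deficits. Lemma~\ref{lem:deficit} then gives
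\[
a^p\,\Delta(f^a(x))\le-F_x(1)+\bigl(F_x(1)-a^pF_x(a)\bigr)=-a^pF_x(a).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
In both policies $1/S\le a\le1$, and neither $a$ nor $C$ depends on the registration. Every registration has $|x|\le S$, and hence $\Delta(x)\le cS$.

\emph{The plan of $\mu^{\mathrm{cap}}$.} By Lemma~\ref{lem:mix}, $|Y|\le S+Ca^{-p}=S(1+c(eS/p)^p)$. Since $H(u)\le u$, we have $F_x(a)\ge e^{-aS}=e^{-p}$. Under honest play on an admissible profile, subadditivity and Lemma~\ref{lem:mix} give
\[
\Delta(Y)\le cS-CF_x(a)\le0 .
\]

\emph{The plan of $\mu^{\mathrm{lot}}_\eta$.} We first check that $z\le g^a(x)$, so that $Y\ge x$. This is clear if $z=0$. Otherwise, for $\lambda\le\lambda^*$, the inequality $H\le w$ gives $F_x(\lambda)\ge e^{-(L+1)}$, and concavity gives $w(\lambda x_j)\ge(\lambda/\lambda^*)w(\lambda^*x_j)$. Therefore
\[
g^a_j(x)\ge e^{-(L+1)}w(\lambda^*x_j)\int_0^{\lambda^*}\frac{d\lambda}{\lambda^*}=z_j .
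\]
Since $z+(g^a(x)-z)/\eta\le g^a(x)/\eta$ and $a^{-p}=1/\eta$, Lemma~\ref{lem:mix} gives $|Y|\le S+C(2+\ln(aS))/\eta$.

Now consider honest play on an admissible profile, and the event $\xi=0$. If $z=0$, then $F_x(a)\ge e^{-(L+1)}$, so $\Delta(f^a(x))\le-e^{-(L+1)}$. Otherwise $\Delta(f^a(x))\le0$ and
\[
\Delta(z)\le e^{-(L+1)}\bigl(k/\tau-(L+1)\bigr)=-e^{-(L+1)} .
\]
In both cases $\Delta(Y)\le cS-Ce^{-(L+1)}=0$.

\emph{Budget and target.} By~\eqref{eq:scale}, we have $X\ge Y\ge x$ and $|X|\le\gamma|Y|\le T$. So the installments are non-negative and sum to at most $1$ in each round. Since $d(X)=d(Y)$, the target is met with the stated probability.

\emph{Incentives.} We have $\E[Y]=x+r(x)$, where $r=Cf^a$ for the first policy and $r=C(f^a+g^a)$ for the second. Both rules are split-proof by Lemma~\ref{lem:split}. Fix any registrations of the other players. Suppose that player $i$ registers a set $I$ of identities and keeps $u=\sigma_i-\sum_{j\in I}x_j$ tokens unregistered. Since $X_j\,v(d(X))=\vmax Y_j$, her utility is at most
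\[
\vmax\Bigl(u+\sum_{j\in I}\E[Y_j]\Bigr)=\vmax\Bigl(\sigma_i+\sum_{j\in I}r_j(x)\Bigr),
\]
with equality if $u=0$. By split-proofness, the right side is largest when she is honest. The claim on winners holds by construction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $y_0=\lceil2L\rceil-k$ and $y_1=\lfloor S/2\rfloor$. Then $y_0\le3p+1<y_1$. For an integer $y\in[y_0,y_1]$, let $\mathcal W_y$ be the set of vectors of $k$ positive integers with sum $S-y$. For $W\in\mathcal W_y$, the profile $(W,y)$ consists of $k$ \emph{whales} with stakes $W_1,\dots,W_k$ and $y$ \emph{small players} with stake $1$. Each player's type equals her stake. These profiles are admissible.

Under honest play, let $u_j(W,y)$ be the utility of whale $j$. By anonymity, the small players have a common utility $u_0(W,y)$. Put $U=\vmax(S+T)$. The total value of all holdings is at most $U$ in every outcome.

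\emph{Step 1: three inequalities.} If $W_j\ge2$ and $y<y_1$, whale $j$ can split off an identity with stake and type $1$. The result is the honest registration of $(W-e_j,y+1)$, where $e_j$ is the $j$th unit vector. Neither the policy nor the market can distinguish the two situations. Sybil-proofness gives
\begin{equation}\label{eq:sp}
u_j(W,y)\ge u_j(W-e_j,y+1)+u_0(W-e_j,y+1).
\end{equation}
When the target is met, the whales hold at most $\tau|X|$. The small players then hold at least $c$ times as much as the whales, and at least $(1-\tau)Q$. The failure event contributes at most $\eta U$ to the whales' total utility. Since all holdings are priced alike,
\begin{equation}\label{eq:target}
y\,u_0(W,y)\ge c\Bigl(\sum_{j=1}^ku_j(W,y)-\eta U\Bigr),\qquad y\,u_0(W,y)\ge(1-\eta)(1-\tau)\vmin Q .
\end{equation}

\emph{Step 2: averaging.} Let $N=\binom{S-1}{k-1}$. As $y\le S/2$ and $k\le S/4$,
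\[
1\ge\frac{|\mathcal W_y|}N=\prod_{i=1}^{k-1}\frac{S-y-i}{S-i}\ge4^{1-k}.
\]
Define
\[
A(y)=\frac1N\sum_{W\in\mathcal W_y}\sum_{j=1}^ku_j(W,y),\qquad B(y)=\frac1N\sum_{W\in\mathcal W_y}u_0(W,y).
\]
Let $y_0<y\le y_1$. For each $j$, the map $W\mapsto W-e_j$ is a bijection from $\{W\in\mathcal W_{y-1}:W_j\ge2\}$ onto $\mathcal W_y$. Summing~\eqref{eq:sp}, and discarding the non-negative terms with $W_j=1$, gives $A(y-1)\ge A(y)+kB(y)$.

Put $b=4^{1-k}\tau(1-\eta)\vmin Q$ and $\phi(s)=\max\{b,\,s-\eta U\}$. Summing~\eqref{eq:target} over $W$, and using $ck=p$ and $k(1-\tau)=p\tau$, gives $kB(y)\ge(p/y)\,\phi(A(y))$. Hence
\begin{equation}\label{eq:rec}
A(y-1)\ge A(y)+\frac py\,\phi(A(y)).
\end{equation}

\emph{Step 3: solving the recursion.} Let $\Phi(s)=\int_0^s dt/\phi(t)$. Since $\phi(s+t)\le\phi(s)+t$ for $t\ge0$, inequality~\eqref{eq:rec} implies
\[
\Phi(A(y-1))-\Phi(A(y))\ge\int_0^{(p/y)\phi(A(y))}\frac{dt}{\phi(A(y))+t}=\ln\Bigl(1+\frac py\Bigr)\ge\frac p{y+p}.
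\]
We sum over $y_0<y\le y_1$. Using $A(y_0)\le U$, $A(y_1)\ge0$ and $y_0+p+1\le6p$, we obtain
\[
\Phi(U)\ge p\ln\frac{y_1+p+1}{y_0+p+1}\ge p\ln\frac S{12p}.
\]
Let $\zeta=U/b$, which is at least $1$ because $Q\le S+T$. Splitting the integral at $t=\eta U+b$ shows that $\Phi(U)\le1+\eta\zeta+\ln\zeta$. Therefore
\[
\zeta e^{\eta\zeta}\ge\frac1e\Bigl(\frac S{12p}\Bigr)^p\ge\Bigl(\frac S{33p}\Bigr)^p=:R .
\]
If $\eta=0$, this says that $\zeta\ge R$. If $\eta>0$, we apply $te^t\le(e^t-1)(e^t+1)=e^{2t}-1$ with $t=\eta\zeta$ to get $\eta R\le e^{2\eta\zeta}-1$. In both cases $\zeta\ge\Psi_\eta(R)/2$. The theorem follows from $S+T=\zeta b/\vmax$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\eta S^p\le1$, then $\Psi_\eta(S^p)\ge S^p\ln2$, and Theorem~\ref{thm:upper}(a) gives the upper bound. If $\eta S^p>1$, then $2+\ln(\eta^{1/p}S)\le4\ln(1+\eta S^p)$, and Theorem~\ref{thm:upper}(b) gives it.

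For the lower bound, apply Theorem~\ref{thm:lower} with $Q=S$, and let $R=(S/33p)^p$. Concavity of the logarithm gives $\Psi_\eta(R)\ge(33p)^{-p}\,\Psi_\eta(S^p)$, so $S+T^*=\Omega(S\,\Psi_\eta(S^p))$. It also gives $\Psi_\eta(R)\ge\ln(1+R)$, which tends to infinity. Hence the additive term $S$ is negligible, uniformly in $\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expK}}
\begin{proof}
Let $y=\lceil2L\rceil$ and $s=\lfloor(S-y)/2^{k-1}\rfloor$, with $S$ large. Consider profiles with at most $k$ whales of integer stake and at least $y$ small players, with types equal to stakes. Inequality~\eqref{eq:sp} and the second inequality in~\eqref{eq:target}, with $Q=S$, hold on all these profiles for the same reasons as before.

Take such a profile with exactly $y$ small players, and a whale with stake at least $s$. Applying~\eqref{eq:sp} to her $s-1$ times shows that her utility is at least
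\[
\sum_{y'=y+1}^{y+s-1}\frac{(1-\eta)(1-\tau)\vmin S}{y'}\ \ge\ \frac{(1-\eta)\vmin S}2\,\ln\frac s{y+1}\ =:\ u^*.
\]
We claim that, with $j\le k$ whales and $y$ small players, a whale with stake at least $2^{k-j}s$ has utility at least $2^{k-j}u^*$. We have just proved this for $j=k$. For $j<k$, she can split into two whales, each with integer stake at least $2^{k-j-1}s$. The claim follows from sybil-proofness by downward induction on $j$.

The case $j=1$ gives $\vmax(S+T)\ge2^{k-1}u^*$. Dividing by $S\ln S$ and letting $S\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:informed}}
Let $\alpha=(1-\tau)^{1/k}$, so that $1/\gamma^*=1-\alpha$. Since $1/2\le\alpha\le1-\tau/k$, we have $2\le\gamma^*\le L$.

\begin{proof}[Proof of part (a)]
Let $M=S+T$. For $i=1,\dots,k$, let $D_i=(1-\alpha)\alpha^{i-1}M$, and put $D=D_k$. Then $D\ge M/(2\gamma^*)\ge S$. Moreover,
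\[
\sum_{i\le k}D_i=\tau M,\qquad(1-\tau)M=(\gamma^*-1)D .
\]

\emph{The policy.} It always selects an identity of largest type. If $|x|<S$, or if there are fewer than $2L$ identities, it pays nothing. Otherwise it ranks the identities by decreasing stake, breaking ties uniformly at random. The identity of rank $i\le k$ gets final stake $D_i$. Every other identity $j$ gets final stake $\min\{D,\lambda x_j\}$, where $\lambda$ is chosen so that these amounts sum to $(\gamma^*-1)D$. Rewards are paid in equal installments.

At $\lambda=1$ this sum is less than $S\le(\gamma^*-1)D$. It increases continuously and strictly until it reaches its maximum, which is at least $(2L-k)D>(\gamma^*-1)D$. So $\lambda$ exists, is unique and exceeds $1$. It follows that $X\ge x$, $|X|=M$ and $\tp(X)=\tau M$. Under honest play, the policy thus spends its whole budget and meets the target, and the token value is $\gamma$.

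\emph{Deviations.} Let all players but one be honest, and let that player have stake $\sigma$. If she leaves any stake unregistered, nothing is paid. Her utility is then at most $\gamma\sigma$, which is no gain. Rewards do not depend on types. So suppose that she registers all her stake in two or more identities, and let $Z$ be their total final stake.

We claim that $Z>D$ implies $d(\bar X)<K$. If she owns none of the top $k$ identities, then she and the owners of the first $k-1$ hold more than $\tau M$. If she owns exactly one, then the $k$ owners hold more than $\tau M$, because she has a further identity. If she owns several, then fewer than $k$ players hold at least $\tau M$, and adding any other player exceeds $\tau M$. This proves the claim. In every outcome her payoff is therefore at most $\max\{\gamma D,Z\}$.

Let $\nu$ be the number of other players with stake at least $\sigma$. These players outrank all her identities.

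If $\nu<k$, honesty gives her rank at most $\nu+1$, and hence payoff at least $\gamma D_{\nu+1}\ge\gamma D$. After the split,
\[
Z\le M-\sum_{i\le\nu}D_i=\alpha^\nu M=\gamma^*D_{\nu+1}\le\gamma D_{\nu+1}.
\]
So she does not gain.

If $\nu\ge k$, the split leaves the $k$ largest stakes unchanged and divides one entry $\sigma$ among the remaining stakes. Let $\lambda$ be the multiplier under honest play. Her honest payoff is at least $\gamma\min\{D,\lambda\sigma\}$. If $\lambda\sigma\le D$, the same $\lambda$ solves the defining equation after the split. Then $Z=\lambda\sigma$, and her payoff is at most $\gamma\lambda\sigma$. If $\lambda\sigma>D$, then $Z\le(\gamma^*-1)D$, and her payoff is at most $\gamma D$. In neither case does she gain.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose an integer $m\ge1$ such that $\rho:=\frac m{m+1}\cdot\frac{\gamma^*}\gamma>1$. For $i=1,\dots,k$, define integers
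\[
G_i(0)=2,\qquad G_i(h+1)=(m+1)\prod_{l=i}^kG_l(h).
\]
They increase with $h$. Since $\ln G_i(h+1)-\ln G_i(h)=\ln(m+1)+\sum_{l>i}\ln G_l(h)$, downward induction on $i$ gives $\ln G_i(h)=O((h+1)^{k-i+1})$.

A \emph{layered profile} consists of whales $1,\dots,k$ and a \emph{fringe} of at least $2L$ further players. Stakes are positive integers with sum $S$, and types equal stakes. For $0\le i\le k$, the players \emph{below $i$} are the whales $i+1,\dots,k$ and the fringe. Let $s_i$ be their total initial stake, and let $Z_i$ be their total expected final stake under honest play. The profile has \emph{depth $h$} if $s_{i-1}\ge G_i(h)s_i$ for all $i=1,\dots,k$.

Put $A_h=(1-\tau)Q\rho^h$. We prove by induction on $h$ that every layered profile of depth $h$ satisfies
\begin{equation}\label{eq:depth}
Z_i\ge A_h\alpha^i\qquad\text{for }0\le i\le k .
\end{equation}
The target is met surely, so the fringe ends with at least $(1-\tau)Q$. This proves the case $h=0$.

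Now take a profile of depth $h+1$ and a whale $i$. She can deviate as follows.
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item She registers $m$ copies of every player below $i$. The copies and their originals form a new fringe, with total stake $s'_k=(m+1)s_i$.
\item For $l=k,k-1,\dots,i+1$, she registers a new whale $l$ with stake $(G_l(h)-1)s'_l$, and we put $s'_{l-1}=G_l(h)s'_l$.
\item She registers her remaining stake, $s_{i-1}-s'_i$, as the new whale $i$.
\end{enumerate}
The last stake is a positive integer, because $s_{i-1}\ge G_i(h+1)s_i=G_i(h)s'_i$. The totals $s_0,\dots,s_{i-1}$ are unchanged. The result is therefore the honest registration of a layered profile of depth $h$, to which~\eqref{eq:depth} applies.

In that profile she owns whales $i,\dots,k$. By anonymity, she also owns a fraction $m/(m+1)$ of the expected final stake of the fringe. The token value is at least $1$, so the deviation gives her utility at least $\frac m{m+1}A_h\alpha^{i-1}$. Her honest utility in the original profile is $\gamma(Z_{i-1}-Z_i)$. Sybil-proofness yields
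\[
Z_{i-1}-Z_i\ge\frac{m}{(m+1)\gamma}A_h\alpha^{i-1}=A_{h+1}(\alpha^{i-1}-\alpha^i)\qquad\text{for }i=1,\dots,k .
\]
Summing gives $Z_0-Z_k\ge A_{h+1}\tau$. Since the target is met surely,
\[
Z_k\ge c\,(Z_0-Z_k)\ge A_{h+1}(1-\tau)=A_{h+1}\alpha^k .
\]
Adding the bounds on the differences gives $Z_i\ge A_{h+1}\alpha^i$ for every $i$. This completes the induction.

A layered profile of depth $h$ exists whenever $S\ge\lceil2L\rceil\prod_lG_l(h)$. To build one, take a fringe of $\lceil2L\rceil$ single tokens, set $s_{l-1}=G_l(h)s_l$ for $l=k,\dots,2$, and give the rest to whale $1$. The product is $\exp(O((h+1)^k))$, so we may take $h=\Omega((\ln S)^{1/k})$. By~\eqref{eq:depth},
\[
S+T\ge Z_0\ge(1-\tau)Q\rho^h ,
\]
which gives the stated bound for a suitable $\varepsilon>0$ and all sufficiently large $S$. The last two assertions follow by taking $Q=S$ and $Q=S+T$.
\end{proof}

\end{document}
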